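# An Improved RIC Bound for Null-Space-Based Weighted ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Xiu, Wang, Kong and Qi proposed a weighted $\ell_1$ minimization that lowers the weight on a set $T_0$ of $k$ indices on which the null space of the measurement matrix is most concentrated. They proved that, if $T_0$ keeps this extremal property after receiving the weight $\gamma$, then $\delta_{tk}<\sqrt{(t-1)/(t-1+\gamma^2)}$ guarantees the recovery of all $k$-sparse signals. Under the same assumption on the null space, and for all $k\ge1$, $t\ge3/2$ and $0<\gamma<1$, we show that a smaller weight $\omega_*=\omega_*(t,\gamma)<\gamma$ on $T_0$ succeeds under the strictly weaker condition
$$\delta_{tk}<\sqrt{\frac{t-1}{t-1+\omega_*^2}}.$$
The number $\omega_*$ is determined by an elementary problem in the plane. On an explicit range of parameters, which contains each $\gamma\in[0.43,1)$ once $t$ is large, no choice of a common weight on $T_0$ allows a larger bound valid for all $k$. The theorem also holds for block-sparse signals. As a statement for all $k$ and all block sizes, it is optimal for every $t\ge3/2$ and $0<\gamma<1$, even among arbitrary weight vectors that depend on the matrix.

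**Keywords:** Compressed sensing, weighted $\ell_1$ minimization, restricted isometry constant, null space property, block sparsity.

## 1 Introduction

Weights are known to improve the practical performance of $\ell_1$ minimization in compressed sensing [3]. Zhou, Xiu, Wang, Kong and Qi [13] showed that weights taken from the null space of the measurement matrix can also improve its uniform recovery guarantee. In this paper we show that their hypothesis gives a stronger guarantee when the weight is chosen differently. We first recall the background.

**(a) ℓ₁ minimization and RIC bounds.** Let $\Phi\in\mathbb R^{m\times n}$ with $m<n$. We wish to recover a $k$-sparse vector $x$ from $b=\Phi x$. The Restricted Isometry Constant (RIC) $\delta_s$ of Candès and Tao [2] is the least number such that
$$(1-\delta_s)\|v\|^2\le\|\Phi v\|^2\le(1+\delta_s)\|v\|^2$$
for all $s$-sparse $v$, where $\|\cdot\|$ is the Euclidean norm. We write $\delta_{tk}$ for $\delta_{\lceil tk\rceil}$.

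For unweighted $\ell_1$ minimization the sharp bounds are known. They are $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$, due to Cai and Zhang [1], and $\delta_{tk}<t/(4-t)$ for $t<4/3$ and orders at least two, due to Zhang and Li [10]. R. Y. Zhang [11] recently obtained the same thresholds for the LASSO.

**(b) Weighted ℓ₁ minimization and RIC bounds.** For $\mathrm w\ge0$, consider
$$\min\ \|x\|_{1,\mathrm w}:=\sum_i \mathrm w_i|x_i|,\qquad\text{s.t.}\qquad\Phi x=b. \tag{1}$$
Given an index set $T_0$, define the weight $\mathrm w(\omega)$ by
$$\mathrm w(\omega)_i=\omega\quad(i\in T_0),\qquad \mathrm w(\omega)_i=1\quad(i\notin T_0). \tag{2}$$
When $T_0$ is a good estimate of the support of the signal, larger RIC bounds were obtained by Friedlander et al. [8] and by Chen and Li [4].

The scheme of [13], whose earlier version is [12], uses no information about the signal. Let $\mathcal N$ be the null space of $\Phi$ and let $\mathbb I(k)$ be the family of index sets of size at most $k$. The scheme takes $T_0$ to be an optimal set in
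$$\alpha:=\max\{\|h_T\|_1 : T\in\mathbb I(k),\ h\in\mathcal N,\ \|h\|_1=1\}. \tag{3}$$
Its hypothesis [13, Eq. (15)] is that the solution of (3) remains optimal when the objective is weighted by $\mathrm w(\gamma)$. Equivalently,
$$\gamma\|h_{T\cap T_0}\|_1+\|h_{T\setminus T_0}\|_1\le\gamma\alpha\|h\|_1,\qquad\forall\ T\in\mathbb I(k),\ h\in\mathcal N. \tag{4}$$
The values $\gamma\in[0,1]$ satisfying (4) form an interval $[\gamma_*,1]$. By [13, Lemma 3.1], $\gamma_*$ is at most the constant $\gamma_\Phi$ of that paper.

The main result of [13], Theorem 3.2 there, is that (1) with the weight $\mathrm w(\omega)$ recovers every $k$-sparse vector if, for some $t>1$,
$$\gamma_*\le\omega\le 1\qquad\text{and}\qquad\delta_{tk}<\delta(t,\omega):=\sqrt{\frac{t-1}{t-1+\omega^2}}. \tag{5}$$
We know of no larger published bound of high order for this scheme.

**(c) A smaller weight and a larger bound.** The proof in [13] needs $\omega\ge\gamma_*$ so that only the set $T_0$ has to be examined. For smaller $\omega$, recovery might fail on another set $T$. We show that a null vector responsible for such a failure must be large on both $T\setminus T_0$ and $T_0\setminus T$. The RIC can then be used a second time to exclude it.

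For $t\ge3/2$ and $0<\omega<1$, put $c:=\delta(t,\omega)/(1-\delta(t,\omega))$ and
$$\sigma:=\max\Big\{\frac qr:\ q\ge1,\ r\ge1,\ (q+\omega c)^2+(r-c)^2\le(c+1)^2\Big\}, \tag{6}$$
$$\Gamma(t,\omega):=\frac{1+\omega}{2+(1-\omega)\sigma}. \tag{7}$$
Our main result (Theorem 3.2 below) replaces the condition $\gamma_*\le\omega$ in (5) by
$$\gamma_*\le\Gamma(t,\omega),\qquad\text{where always }\ \Gamma(t,\omega)>\omega.$$
Thus, if (4) holds with some $0<\gamma<1$, we may use the weight $\omega_*<\gamma$ that solves $\Gamma(t,\omega_*)=\gamma$. The RIC bound rises from $\delta(t,\gamma)$ to $\delta(t,\omega_*)$. We also obtain an error bound for signals that are not sparse, and an extension to block-sparse signals.

Theorem 4.1 gives matching examples as $k\to\infty$. For ordinary sparse vectors they defeat all weights of the form (2), provided that the parameters satisfy the explicit condition (22). For block-sparse vectors no such condition is needed, and with long blocks they defeat every nonnegative weight vector.

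Section 2 recalls the weighted null space property and proves an inequality for null vectors. Section 3 contains the new bound, and Section 4 treats its sharpness. Section 5 lists what remains open.

## 2 Weighted Null Space Property

**Definition 2.1 (WNSP)** *The matrix $\Phi$ has the $\mathrm w$-weighted null space property of order $k$ if $\|h_T\|_{1,\mathrm w}<\|h_{T^c}\|_{1,\mathrm w}$ for all $T\in\mathbb I(k)$ and $0\ne h\in\mathcal N$.*

The WNSP holds if and only if every $k$-sparse $x$ is the unique solution of (1) with $b=\Phi x$; see [9, 13]. To verify it we use the following standard fact, a special case of the polytope lemma of Cai and Zhang [1, Lemma 1.1].

**Lemma 2.2** *If the entries of $\bar u$ lie in $[0,1]$ and their sum is an integer $j$, then $\bar u=\mathbb Eu$ for a random $0/1$ vector $u$ with exactly $j$ ones and $\operatorname{supp}u\subseteq\operatorname{supp}\bar u$.*

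For $0<p<1$, define the nonnegative convex function
$$\varphi_p(u):=(u-1)_+\big((1-p)u+1\big),\qquad u\ge0.$$
It vanishes on $[0,1]$, equals $(1-p)u^2+pu-1$ for $u\ge1$, and is nonincreasing in $p$.

The proof of the next lemma builds on the averaging argument of [1]. Here the division of the null vector into large and small entries is optimized. The optimal division may split one coordinate, and the last step handles that coordinate without raising the order of the RIC.

**Lemma 2.3** *Let $s\ge2$ be an integer, let $1/2\le\delta<1$, and put $p=2\delta/(1+\delta)$. If $\delta_s\le\delta$, then every nonzero vector in $\mathcal N$ has a positive multiple $h$ such that*
$$s\le p\|h\|_1-\sum_i\varphi_p(|h_i|). \tag{8}$$

**Proof.** Let $0\neq h\in\mathcal N$. After changing signs of columns we may assume $h\ge0$. The matrix $\Psi=\Phi/\sqrt{1+\delta}$ satisfies
$$(1-p)\|v\|^2\le\|\Psi v\|^2\le\|v\|^2\qquad\text{for all $s$-sparse }v. \tag{9}$$
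In particular, $h$ has more than $s$ nonzero entries.

*Step 1: choice of the scale.* For $\lambda>0$ let
$$A(\lambda)=s\lambda^2+\sum_i(h_i^2-\lambda^2)_+,\qquad B(\lambda)=\sum_ih_i\max\{h_i,\lambda\}.$$
The ratio $A/B$ tends to $1$ as $\lambda\to0$, is less than $1$ for small $\lambda$, and tends to infinity as $\lambda\to\infty$. It therefore attains a minimum $\bar p\in(0,1)$. Rescale $h$ so that the minimum is at $\lambda=1$. Inequality (8) says $A(1)\le pB(1)$, that is, $\bar p\le p$. Suppose on the contrary that $\bar p>p$. Then $\bar p>2/3$.

Let $n_1$ and $n_2$ count the entries greater than $1$ and equal to $1$, respectively. Let $z_0$ be the sum of the other entries. The one-sided derivatives of $A-\bar pB$ at its minimizer $1$ give
$$2(s-n_1)\ge\bar p(z_0+n_2),\qquad 2(s-n_1-n_2)\le\bar pz_0.$$
Hence $2(s-n_1-\vartheta)=\bar p(z_0+n_2-\vartheta)$ for some $\vartheta\in[0,n_2]$.

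Let $H$ consist of the indices with $h_i>1$ and of $\lfloor\vartheta\rfloor$ indices with $h_i=1$. Put
$$\theta=\vartheta-\lfloor\vartheta\rfloor,\qquad x=h_H,\qquad a=\|x\|^2,\qquad\nu=s-|H|.$$
Then $A(1)=a+\nu$ and $B(1)=a+\|h_{H^c}\|_1$. The choice of $\vartheta$ and the equality $A(1)=\bar pB(1)$ become
$$2(\nu-\theta)=\bar p(\|h_{H^c}\|_1-\theta),\qquad(1-\bar p)a+(2-\bar p)\theta=\nu. \tag{10}$$
If $H$ were empty, the second equation would give $s=(2-\bar p)\theta<2$. So $H\ne\emptyset$ and $a\ge1$, and consequently the integer $\nu$ is at least $1$.

*Step 2: two random vectors.* If $\theta=0$, use Lemma 2.2 to choose a $0/1$ vector $u$ with $\nu$ ones and mean $(\bar p/2)h_{H^c}$. In this case put $v=x+u$ and $e=0$.

If $\theta>0$, there is $i_0\notin H$ with $h_{i_0}=1$. Let $e$ be the corresponding unit vector, and put
$$Z=(H\cup\{i_0\})^c,\qquad z=\|h_Z\|_1,\qquad\rho=(1-\theta)(1-\bar p/2)\in(0,1).$$
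By (10), $\nu-1+\rho=\bar pz/2$. Let $J$ equal $\nu$ with probability $\rho$ and $\nu-1$ otherwise. Given $J$, let $u$ be a $0/1$ vector with $J$ ones and mean $Jh_Z/z$. Lemma 2.2 applies: this is clear for $\nu=1$, and $z>2(\nu-1)\ge\nu$ for $\nu\ge2$. Put $v=x+(\nu-J)e+u$.

In both cases $v$ is $s$-sparse, $\|v\|^2=a+\nu$, and
$$\mathbb Ev=\frac{\bar p}2h+\Big(1-\frac{\bar p}2\Big)(x+\theta e).$$
Define $v'=v-(2-\bar p)(x+\theta e)$. The difference $v-v'$ is deterministic and $\mathbb E(v+v')=\bar ph$. Using $\Psi h=0$ and (10), we get
$$\mathbb E\|\Psi v'\|^2=\mathbb E\|\Psi v\|^2,\qquad \mathbb E\|v\|^2-\mathbb E\|v'\|^2=\bar p(2-\bar p)(a+\theta)=\bar p(a+\nu).$$
Let $D$ be the quadratic form $D(\cdot)=\|\cdot\|^2-\|\Psi\cdot\|^2$, and write $D(\cdot,\cdot)$ for its bilinear form. The lower bound in (9), applied to $v$, yields
$$\mathbb ED(v')\le(p-\bar p)(a+\nu)<0. \tag{11}$$
But $D\ge0$ on $s$-sparse vectors. If $\theta=0$, then $v'$ is $s$-sparse and we have a contradiction.

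*Step 3: the case $\theta>0$.* Put $f=(x+e)/(a+1)$ and $g=(x-ae)/(a+1)$, so that $x=af+g$ and $e=f-g$. By (10),
$$v'=u-Jf+Mg,\qquad M=\begin{cases}1-2\rho,&J=\nu,\\-2\rho,&J=\nu-1.\end{cases}$$
We shall find a random number $\eta$, independent of $u$ given $J$, such that
$$v'+\eta g\ \text{ is $s$-sparse},\qquad\mathbb E[\eta J]=0,\qquad\mathbb E[\eta^2+2M\eta]\le0. \tag{12}$$
Since $g$ is $s$-sparse, $D(g)\ge0$. So (12) implies
$$0\le\mathbb ED(v'+\eta g)=\mathbb ED(v')+2\mathbb E[\eta J]\,D(h_Z/z-f,\,g)+\mathbb E[\eta^2+2M\eta]\,D(g)\le\mathbb ED(v'),$$
contrary to (11).

When $J=\nu-1$, the vector $v'+\eta g$ is $s$-sparse for every $\eta$. When $J=\nu$, it is $s$-sparse if $M+\eta=-\nu/a$, which removes $e$, or if $M+\eta=\nu$, which removes $x$.

Suppose $\nu=1$. On $\{J=0\}$ take $\eta=-M$. On $\{J=1\}$ let $M+\eta$ equal $-1/a$ with probability $(1-\bar p)a$ and $1$ with probability $(2-\bar p)\theta$. These probabilities sum to one by (10). The conditional mean of $M+\eta$ is $1-2\rho=M$, so $\mathbb E[\eta J]=0$. Since $a\ge1$, we also have $\mathbb E(M+\eta)^2\le\rho=\mathbb EM^2$. This proves (12).

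Suppose $\nu\ge2$. Put $\kappa=1/(\nu-1)\le1$ and
$$\Delta=1-2\rho+\nu/a=(2-\bar p)\theta(1+1/a)>0.$$
Take $\eta=-\Delta$ on $\{J=\nu\}$ and $\eta=(1+\kappa)\rho\Delta/(1-\rho)$ on $\{J=\nu-1\}$. The first two requirements in (12) hold, and
$$\mathbb E[\eta^2+2M\eta]=\rho\Delta\Big[\frac{\Delta}{1-\rho}(1+2\kappa\rho+\kappa^2\rho)-2(1+2\kappa\rho)\Big]. \tag{13}$$
From $\bar p>2/3$ we obtain
$$(2-\bar p)\theta=2(1-\rho)-\bar p\le\tfrac43(1-\rho),\qquad a=\frac{\nu-\theta}{1-\bar p}-\theta\ge2+4(1-\theta)\ge2+6\rho.$$
Hence $\Delta/(1-\rho)\le2(1+2\rho)/(1+3\rho)$. Finally,
$$(1+3\rho)(1+2\kappa\rho)-(1+2\rho)(1+2\kappa\rho+\kappa^2\rho)=\rho(1-\kappa)(1+\kappa+2\kappa\rho)\ge0.$$
So (13) is nonpositive, and (12) holds. □

## 3 New RIC Bound

Fix $t\ge3/2$ and $0<\omega<1$. Throughout this section and the next we write
$$\delta=\delta(t,\omega),\quad p=\frac{2\delta}{1+\delta},\quad c=\frac\delta{1-\delta},\quad y=\omega c,\quad\varphi=\varphi_p,\quad\Gamma=\Gamma(t,\omega),\quad s=\lceil tk\rceil.$$
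Then $\delta>1/2$, $c>1$, $s\ge2$, and
$$1-p=\frac1{2c+1},\qquad y^2=(t-1)(2c+1),\qquad\omega y=\frac{y^2}c>2(t-1)\ge1. \tag{14}$$
For nonnegative arguments, define the concave functions
$$G(u)=p(1+\omega)u-\varphi(u),\qquad F(q,r)=p\big(2r+(1-\omega)q\big)-\varphi(q)-\varphi(r).$$
In the main proof, $G$ accounts for an index in $T\cap T_0$. The function $F$ accounts for a pair of indices, one in $T_0\setminus T$ and one in $T\setminus T_0$. The following lemma collects the properties we need.

**Lemma 3.1** *The following statements hold.*

*(i) $G(u)\le t$ for all $u\ge0$, with equality exactly at $u=y$.*

*(ii) $F(q,r)<t$ whenever $r\ge0$ and $q>\sigma r$. Moreover, $F(q,r)=t$ at every maximizer in (6).*

*(iii) $\omega\sigma<1$, $\Gamma\sigma<1$ and $\omega<\Gamma<1$.*

*(iv) For each $\gamma\in(0,1)$ there is $\omega_*\in(0,\gamma)$ with $\Gamma(t,\omega_*)=\gamma$.*

**Proof.** For $u,q,r\ge1$, completing squares with (14) gives
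$$G(u)=t-(1-p)(u-y)^2,\qquad F(q,r)=t+(1-p)\big[(c+1)^2-(q+y)^2-(r-c)^2\big].$$
Since $G$ is concave and $y>1$, part (i) follows.

(ii) The compact set $C=\{(q,r)\ge0:F(q,r)\ge t\}$ contains $(1,c)$. The feasible set of (6) is its part with $q,r\ge1$. We have
$$F(q,r)=G(q)-2p(\omega q-r)-\varphi(r).$$
A point of $C$ with $r\le\omega q$ would therefore have $q=y$, $r=\omega y$ and $\varphi(r)=0$, contrary to $\omega y>1$. So $r>\omega q$ on $C$.

Let $(q,r)$ maximize $q/r$ over $C$. Then $F(q,r)=t$, since otherwise $q$ could be increased. Also $q\ge1$, because $F$ increases in $q$ on $[0,1]$.

Suppose that $r<1$, and put $\xi=r/q>\omega$. The concave function $G(u)+2p(\xi-\omega)u$ agrees with $F(u,\xi u)$ near $u=q$. It equals $t$ at $q$ and exceeds $t$ at $y$. Hence $F(u,\xi u)>t$ for some $u$ near $q$. Increasing the first coordinate slightly then gives a point of $C$ with a larger ratio, a contradiction. Thus $r\ge1$, and the maximum of $q/r$ over $C$ is $\sigma$. This proves (ii).

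(iii) Since $r>\omega q$ on $C$, we have $\omega\sigma<1$. By (7), this is equivalent both to $\Gamma>\omega$ and to $\Gamma\sigma<1$. Also $\Gamma<(1+\omega)/2<1$.

(iv) The disc in (6) depends continuously on $\omega$, and its interior contains the point $(1,c)$ of the quadrant $q,r\ge1$. So the feasible set, and with it $\Gamma$, depends continuously on $\omega$. As $\omega\to0$ we have $c\to\infty$. The point
$$r=t,\qquad q=\sqrt{(t+1)(2c+1-t)}-\sqrt{(t-1)(2c+1)}$$
is then eventually feasible, and $q\to\infty$. Hence $\Gamma\to0$. Since $\Gamma(t,\gamma)>\gamma$, the intermediate value theorem applies. □

We can now prove the main result.

**Theorem 3.2** *Let $k\ge1$, $t\ge3/2$ and $0<\omega<1$. Let $T_0$ be optimal in (3) and let $\mathrm w=\mathrm w(\omega)$. Suppose that*
$$\gamma_*\le\Gamma(t,\omega)\qquad\text{and}\qquad\delta_{tk}<\delta=\sqrt{\frac{t-1}{t-1+\omega^2}}. \tag{15}$$
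*Put $\delta'=\max\{\delta_{tk},1/2\}$ and $\tau=\dfrac{\delta'(1+\delta)}{\delta(1+\delta')}<1$. Then*
$$\|h_{T^c}\|_{1,\mathrm w}-\|h_T\|_{1,\mathrm w}\ge(1-\tau)\|h\|_1,\qquad\forall\ T\in\mathbb I(k),\ h\in\mathcal N. \tag{16}$$
*Consequently, for every $x\in\mathbb R^n$, each solution $\hat x$ of (1) with $b=\Phi x$ satisfies*
$$\|\hat x-x\|_1\le\frac2{1-\tau}\min_{T\in\mathbb I(k)}\|x_{T^c}\|_{1,\mathrm w}. \tag{17}$$
*In particular, every $k$-sparse vector is recovered exactly.*

**Proof.** We apply Lemma 2.3 with $\delta'$, for which $2\delta'/(1+\delta')=p\tau$. Since $\varphi_{p\tau}\ge\varphi$, every nonzero $h\in\mathcal N$ can be scaled so that
$$tk\le p\tau\|h\|_1-\sum_i\varphi(|h_i|). \tag{18}$$
We use this scaling until (16) is proved.

If $\tau\|h\|_1<(1+\omega)\|h_{T_0}\|_1$, then (18) and Lemma 3.1(i) give $tk<\sum_{i\in T_0}G(|h_i|)\le tk$. This is impossible, so
$$(1+\omega)\alpha\le\tau. \tag{19}$$

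Every nonzero null vector has more than $k$ nonzero entries, so the optimal set $T_0$ has exactly $k$ elements. It suffices to prove (16) for $|T|=k$. Put
$$j=|T\setminus T_0|=|T_0\setminus T|,\qquad P=\|h_{T\cap T_0}\|_1,\qquad Q=\|h_{T_0\setminus T}\|_1,\qquad R=\|h_{T\setminus T_0}\|_1.$$
The left side of (16) equals $\|h\|_1-(1+\omega)P-(1-\omega)Q-2R$. If (16) fails, then
$$\tau\|h\|_1<(1+\omega)P+(1-\omega)Q+2R. \tag{20}$$
On the other hand, (4) holds with $\gamma=\Gamma$. Multiplying it by $(1+\omega)/\Gamma$ and using (7) and (19), we get
$$(1+\omega)P+\big(2+(1-\omega)\sigma\big)R\le\tau\|h\|_1.$$
Comparison with (20) shows that $Q>\sigma R$. In particular, $j\ge1$.

Now insert (20) into (18), and apply Jensen's inequality to $\varphi$ on $T_0\setminus T$ and on $T\setminus T_0$. By Lemma 3.1(i) and (ii),
$$tk<\sum_{i\in T\cap T_0}G(|h_i|)+jF\Big(\frac Qj,\frac Rj\Big)<(k-j)t+jt=tk.$$
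This contradiction proves (16).

Finally, let $h=\hat x-x$. From $\|x+h\|_{1,\mathrm w}\le\|x\|_{1,\mathrm w}$ and the triangle inequality,
$$\|h_{T^c}\|_{1,\mathrm w}-\|h_T\|_{1,\mathrm w}\le2\|x_{T^c}\|_{1,\mathrm w}.$$
Together with (16), this gives (17). □

Lemma 3.1(iv) turns the theorem into a direct comparison with (5).

**Corollary 3.3** *Let $t\ge3/2$, and suppose that (4) holds for some $\gamma\in(0,1)$. Let $\omega_*<\gamma$ satisfy $\Gamma(t,\omega_*)=\gamma$. If $\delta_{tk}<\delta(t,\omega_*)$, then (1) with the weight $\mathrm w(\omega_*)$ recovers every $k$-sparse vector. This bound is strictly larger than $\delta(t,\gamma)$.*

The argument extends to block-sparse signals; see [7] for this model and [5] for its unweighted bound of high order. Let each $x_i$ be a vector in $\mathbb R^d$ with Euclidean norm $|x_i|$. Define sparsity, the norms, the RIC, $T_0$ and $\gamma_*$ in terms of the numbers $|x_i|$. The case $d=1$ is the one treated so far.

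**Corollary 3.4** *Theorem 3.2 and Corollary 3.3 hold for every block size $d$.*

**Proof.** Let $\Phi_i$ be the $i$th block of columns, and let $0\ne h\in\mathcal N$. The matrix with columns $\Phi_ih_i/|h_i|$, for $h_i\ne0$, annihilates the vector $(|h_i|)$. Its RIC is at most the block RIC of $\Phi$. So Lemma 2.3 holds for blocks. The rest of the proof uses only the numbers $|h_i|$ and the triangle inequality. □

We next evaluate (6). For $t=2$ the origin lies on the circle, so a feasible point can be scaled down until $\min\{q,r\}=1$. The point $(1,1)$ is feasible exactly when $\omega\le3/4$, and in that case
$$\sigma=2\sqrt c-\omega c.$$
For instance, $\omega=3/4$ gives $c=4$, $\sigma=1$ and $\Gamma=7/9$.

For $t>2$, the tangents from the origin touch the circle where
$$q^2+r^2=c(r-\omega q)=(t-2)(2c+1).$$
If the point of tangency with the larger ratio $q/r$ has $q,r\ge1$, it is the maximizer. Then $(t-1)(1-\omega\sigma)^2=(t-2)\omega^2(1+\sigma^2)$, and so
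$$\sigma=\frac{t-1-\sqrt{(t-2)(t-1+\omega^2)}}{\omega}. \tag{21}$$
As $t\to\infty$ this case occurs and $\sigma\to(1-\omega^2)/(2\omega)$, uniformly for $\omega$ in compact subsets of $(0,1)$. The limit of $\Gamma$ is asymptotic to $2\omega$ as $\omega\to0$. In this regime the weight is halved, and the distance from the RIC bound to $1$ is divided by four. Table 1 gives some values for small $t$.

| $\gamma$ | $\delta_{2k}$: [13] | new ($\omega_*$) | $\delta_{3k}$: [13] | new ($\omega_*$) | $\delta_{4k}$: [13] | new ($\omega_*$) |
|---|---|---|---|---|---|---|
| 3/4 | 0.800 | 0.811 (0.720) | 0.883 | 0.904 (0.665) | 0.917 | 0.935 (0.652) |
| 1/2 | 0.894 | 0.907 (0.462) | 0.942 | 0.962 (0.399) | 0.960 | 0.975 (0.387) |
| 1/4 | 0.970 | 0.976 (0.221) | 0.984 | 0.992 (0.175) | 0.989 | 0.995 (0.167) |

Table 1: RIC bounds under hypothesis (4), truncated to three decimals.

## 4 Sharpness of the Bound

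In this section we construct matrices whose RIC is just above the new bound and for which recovery fails. As in the examples of Davies and Gribonval [6] and of Cai and Zhang [1], they are scaled orthogonal projections. Our null spaces contain two kinds of vectors. One kind rules out large weights on $T_0$, and the other rules out small weights.

### 4.1 The Statement and the Construction

Fix a maximizer $(q,r)$ in (6). For $d=1$ we shall use the condition
$$(1+\omega)\sigma\le2\qquad\text{and}\qquad c+\tfrac32\le q^2\le y^2. \tag{22}$$

**Theorem 4.1** *Let $t\ge3/2$, $0<\omega<1$ and $\varepsilon>0$, and let $k$ be even and sufficiently large. In each case below there is a matrix with a unique optimal set $T_0$, with $\gamma_*\le\Gamma(t,\omega)$ and $\delta_{tk}\le\delta(t,\omega)+\varepsilon$, and with the stated property.*

*(i) For $d=1$: $\gamma_*\le\omega$, and the WNSP fails for $\mathrm w(\omega')$ whenever $\omega'\ge\omega$.*

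*(ii) For $d=1$, provided that (22) holds: the WNSP fails for $\mathrm w(\omega')$ for every $\omega'\ge0$.*

*(iii) For $d=2$: the WNSP fails for $\mathrm w(\omega')$ for every $\omega'\ge0$.*

*(iv) For some $d$ depending on $t$, $\omega$ and $k$: the WNSP fails for every weight vector $\mathrm w\ge0$.*

Put $z=r-\omega q>0$ and $T_0=\{1,\dots,k\}$. By a *tail of mass* $\mu$ we mean $\lfloor\mu\rfloor$ entries equal to $1$ and one entry equal to $\mu-\lfloor\mu\rfloor$. For $n$ large enough, define two vectors in $\mathbb R^n$ whose supports are disjoint outside $T_0$:

- $h^0$ equals $y$ on $T_0$ and has a tail of mass $\omega yk$ outside $T_0$.
- $h^1$ equals $q$ on half of $T_0$ and $-q$ on the other half. It equals $r$ on a set $T_1$ of $k$ further indices, and has a tail of mass $zk$ elsewhere.

The two vectors are orthogonal, and
$$\|h^0\|_1=(1+\omega)yk,\qquad\|h^1\|_1=(q+r+z)k=(1+\omega)rk/\Gamma.$$
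Put $E_0=y^2+\omega y$ and $E_1=q^2+r^2+z$. Then $\|h^l\|^2\ge kE_l-1\ge k$ for $l=0,1$. The equalities $G(y)=t$ and $F(q,r)=t$ read
$$y^2+t-1=pE_0,\qquad q^2+r^2+t-2=pE_1. \tag{23}$$

The following lemma produces a matrix from a suitable null space.

**Lemma 4.2** *Let $0<\gamma<1$ and $p_k:=p+2/k<1$. Let $\mathcal N$ be a subspace of $(\mathbb R^d)^n$ such that, for all $h\in\mathcal N$,*
$$\|h_S\|^2\le p_k\|h\|^2\qquad(|S|\le s), \tag{24}$$
$$\|h_T\|_{1,\mathrm w(\gamma)}\le\frac\gamma{1+\omega}\|h\|_1\qquad(|T|\le k). \tag{25}$$
*Suppose that equality holds in (25) for $T=T_0$ and some nonzero $h\in\mathcal N$. Then $\mathcal N$ is the null space of a matrix for which $\delta_{tk}\le p_k/(2-p_k)$, the set $T_0$ is the only optimal set in (3), and $\gamma_*\le\gamma$.*

**Proof.** Let the rows of $\Phi$ be an orthonormal basis of $\mathcal N^\perp$, multiplied by $\sqrt{2/(2-p_k)}$. By (24) and the Cauchy–Schwarz inequality, the projection of an $s$-sparse vector $v$ onto $\mathcal N$ has squared norm at most $p_k\|v\|^2$. This gives the RIC bound.

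Dividing (25) by $\gamma$ and using the case of equality, we see that $\alpha=1/(1+\omega)$ and that $T_0$ is optimal. So (25) is exactly (4).

As $\gamma<1$, (25) also forces $h_{T\setminus T_0}=0$ for every optimal pair $(T,h)$. Since $h$ has more than $k$ nonzero entries, an optimal $T$ consists of $k$ indices in its support. Hence $T=T_0$. □

Note that $p_k/(2-p_k)\to\delta$ as $k\to\infty$.

### 4.2 Proof of Theorem 4.1

We shall use the elementary bound
$$\|h_S\|^2\le s\lambda^2+\sum_i(|h_i|^2-\lambda^2)_+,\qquad|S|\le s,\ \lambda\ge0. \tag{26}$$

*Parts (i), (iii) and (iv).* Let $g$ be $h^0$ or $h^1$, possibly after a cyclic shift of the $n-k$ coordinates outside $T_0$. By (23) and (26) with $\lambda=1$,
$$\|g_S\|^2\le p\|g\|^2+2\le p_k\|g\|^2.$$
Since $\Gamma y>\omega y>1$, $\Gamma q<r$ and $r\ge1$, we also have
$$k\,\mathrm w(\Gamma)_i|g_i|\le\frac\Gamma{1+\omega}\|g\|_1\qquad\text{for all }i. \tag{27}$$
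For $g=h^0$, equality holds on $T_0$, and the same is true with $\omega$ in place of $\Gamma$.

Given such vectors $g^1=h^0,g^2,\dots,g^d$, let $\mathcal N$ consist of the block vectors
$$h_i=(a_1g^1_i,\dots,a_dg^d_i),\qquad a\in\mathbb R^d.$$
Inequality (24) follows by summation. By (27) and Minkowski's inequality,
$$k\,\mathrm w(\Gamma)_i|h_i|\le\frac\Gamma{1+\omega}\Big(\sum_la_l^2\|g^l\|_1^2\Big)^{1/2}\le\frac\Gamma{1+\omega}\|h\|_1.$$
Summing over $i\in T$ gives (25) with $\gamma=\Gamma$. So Lemma 4.2 applies.

For (i), use $h^0$ alone and take $\gamma=\omega$. The WNSP for $\mathrm w(\omega')$, tested on $(h^0,T_0)$, requires $\omega'<\omega$.

For (iii), use $h^0$ and $h^1$. The test on $(h^1,T_1)$ requires in addition $r<\omega'q+z$, that is, $\omega'>\omega$. The two requirements are incompatible.

For (iv), use all shifts of both vectors, so that $d=2(n-k)$. Suppose that $\mathrm w\ge0$ has the WNSP. Let $W_0$ and $W_1$ be its averages on $T_0$ and on $T_0^c$. Averaging each of the two tests over the shifts gives
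$$yW_0<\omega yW_1,\qquad rW_1<qW_0+zW_1.$$
These say that $W_0<\omega W_1$ and $W_0>\omega W_1$, a contradiction.

*Part (ii).* Let $\mathcal N\subset\mathbb R^n$ be the span of $h^0$ and $h^1$. As in (iii), every weight $\mathrm w(\omega')$ fails. It remains to verify (24) and (25), with $\gamma=\Gamma$, for $h=a_0h^0+a_1h^1$. By symmetry we may assume $a_0,a_1\ge0$.

Take $\lambda=\max\{a_0,a_1\}$ in (26). The tails contribute nothing to the sum, and $T_1$ contributes at most $ka_1^2(r^2-1)$. Since $a_0y+a_1q\ge\lambda$, the contribution of $T_0$ is
$$k\big(a_0^2y^2+a_1^2q^2-\lambda^2+X/2\big),\qquad X:=\big(\lambda^2-(a_0y-a_1q)^2\big)_+.$$
For $Y>1$ and real $u,v$ we have $u^2-(uY-v)^2\le v^2/(Y^2-1)$. Thus $X\le a_0^2y^2/(q^2-1)$ if $a_1\ge a_0$, and $X\le a_1^2q^2/(y^2-1)$ if $a_0\ge a_1$. In either case (22) and (14) give
$$X\le2(t-1)\min\{a_0,a_1\}^2.$$
Using $s\le tk+1$ and (23), we obtain
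$$\|h_S\|^2\le\lambda^2+pk(a_0^2E_0+a_1^2E_1)\le p\|h\|^2+2(a_0^2+a_1^2)\le p_k\|h\|^2.$$
This is (24).

For (25), note that $k/2$ of the numbers $\mathrm w(\Gamma)_i|h_i|$ equal $U:=\Gamma(a_0y+a_1q)$. All the others are at most
$$V:=\max\{\Gamma|a_0y-a_1q|,\ a_1r,\ a_0\}.$$
It therefore suffices to prove
$$\max\Big\{V,\frac{U+V}2\Big\}\le\Lambda:=\frac{\Gamma\|h\|_1}{(1+\omega)k}=\frac\Gamma{1+\omega}\big(\max\{a_0y,a_1q\}+\omega a_0y+a_1(r+z)\big).$$
The left side is convex and positively homogeneous in $(a_0,a_1)$. The right side is linear on each side of the ray $a_0y=a_1q$. So only three points need to be checked.

- At $(1,0)$ we have $U=V=\Lambda=\Gamma y$.
- At $(0,1)$ we have $U<V=\Lambda=r$.
- At $(1/y,1/q)$ we have $U=2\Gamma$ and $V=1/\sigma$, because $\sigma<1/\omega<y$. Since $\Lambda$ increases with $a_0$, it is at least its value $1/\sigma$ at $(0,1/q)$. Moreover,
$$\Lambda=\Gamma+\frac{2/\sigma-\omega}{2+(1-\omega)\sigma}\ge\Gamma+\frac1{2\sigma}=\frac{U+V}2,$$
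where the inequality is equivalent to $(1+\omega)\sigma\le2$.

This proves (25), and Lemma 4.2 completes the proof. □

### 4.3 Consequences

Part (i) shows that, for $t\ge3/2$, the bound (5) is sharp for the weight it uses. A larger bound under hypothesis (4) therefore requires a different weight.

Part (iii) and Corollary 3.4 show that the root $\omega_*$ is unique. If $\omega<\omega'$ were two roots, the matrix built for $\omega'$ with small $\varepsilon$ would satisfy (15) for $\omega$.

For ordinary sparse vectors, part (ii) shows that $\delta(t,\omega_*)$ is the exact threshold of the scheme (2)–(4) whenever (22) holds at $\omega_*$. Evaluating (21) shows that this covers the entries $(t,\gamma)=(3,1/2)$ and $(4,1/2)$ of Table 1.

It also covers every fixed $\gamma\in[0.43,1)$ for all large $t$. Indeed, $\Gamma(t,0.3)\to0.4246\ldots$ as $t\to\infty$, so $\omega_*\in(0.3,\gamma)$ for large $t$. Uniformly on that interval,
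$$(1+\omega)\sigma\to\frac{(1+\omega)(1-\omega^2)}{2\omega}<1.98,\qquad\frac{q^2}{2c+1}=\frac{(t-2)\sigma^2}{1+\sigma^2}\to\infty,$$
while $q^2<(t-2)(2c+1)<y^2$.

The next example shows that Theorem 3.2 applies to matrices for which every weight permitted by (5) fails.

**Example 4.3** Let $t\ge3/2$ and $0<\omega<\omega_1<\gamma\le\Gamma(t,\omega)$. Build $h^0$ with $\omega_1$ in place of $\omega$. Let $g$ be a disjointly supported copy of $h^0$ whose tail is lengthened until $\|g\|_1=\|h^0\|_1/\gamma$.

Both vectors satisfy (24) and (25) for the parameters $\omega_1$ and $\gamma$. So does their span, because the supports are disjoint. For large $k$, Lemma 4.2 gives a matrix with $\delta_{tk}<\delta(t,\omega)$ and $\gamma_*\le\gamma$. Testing (4) on $g$ shows that $\gamma_*=\gamma$.

Every weight $\mathrm w(\omega')$ with $\omega'\ge\gamma_*$, including the unweighted case, violates the WNSP on $h^0$. By Theorem 3.2, the weight $\mathrm w(\omega)$ recovers all $k$-sparse vectors.

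Finally, the number $3/2$ in Corollary 3.3 cannot be lowered. For $4/3<t<3/2$, choose $\omega\in(0,1)$ with $t=1+1/(2+\omega^2)$. Then $\omega y=1$, and the construction in part (i) still gives $\gamma_*\le\omega$ and $\delta_{tk}\le\delta(t,\omega)+\varepsilon$. But $h^0$ is now $2k$-sparse, so no method can recover all $k$-sparse vectors.

## 5 Conclusion

Under the null space hypothesis of Zhou et al. with parameter $0<\gamma<1$, we have raised the RIC bound at every order $t\ge3/2$ by using a smaller weight on the same index set. As a bound valid for all $k$, it is optimal for this weighting scheme under condition (22). It is optimal among all weight vectors when arbitrary block sizes are allowed.

Two questions remain. First, we have not proved optimality for ordinary sparse vectors outside the range (22), and in particular not for $t=2$. Linear combinations of $h^0$ and $h^1$ impose further constraints there, and these may permit a still larger bound. Second, as in [13], the set $T_0$ and the number $\gamma_*$ come from combinatorial problems, and we give no efficient way to compute them.
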